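# Planning with a Greedy Oracle: Optimal Approximation Error and Minimax Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning with a local simulator when the action set can only be searched through an argmax oracle. The Q-function of every policy is assumed to be within $\epsilon$ of a linear function of $d$ features. Let $H=1/(1-\gamma)$. We give a polynomial-time planner whose sub-optimality is $\kappa+\tilde O(\epsilon dH)$ after $\tilde O(d^2H^5/\kappa^2)$ queries. The previous oracle-efficient bounds were $\tilde O(\epsilon dH^2)$ and $\tilde O(d^4H^8/\kappa^2)$. Even with enumeration of the actions, the best query bound was $\tilde O(d^2H^6/\kappa^2)$. We prove that the term $\epsilon dH$ is optimal, up to logarithms, among oracle-efficient planners. For $\epsilon=0$, a second planner uses $\tilde O(d^2H^3/\kappa^2+\mathrm{poly}(d,H)/\kappa)$ queries, at a computational cost exponential in $d$. This matches the known lower bound once $\kappa$ is polynomially small.

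## 1 INTRODUCTION

Many reinforcement learning systems are trained in a simulator that can return to any state it has already produced. This is the *local access* model of Yin et al. (2022). If the Q-functions of all policies are nearly linear in known features, local access allows planning at a cost independent of the number of states.

The action set may also be huge, as it is when several agents cooperate. Tkachuk et al. (2023) showed that an oracle for the greedy action suffices for polynomial-time planning. Their guarantees lose powers of both $d$ and $H$ against those of Weisz et al. (2022), whose planner enumerates the actions. That planner is in turn a factor $H^3$ above the query lower bound. We ask which of these losses are necessary.

| Planner | Queries ($\epsilon=0$) | Error caused by $\epsilon>0$ | Computation |
|---|---|---|---|
| Yin et al. (2022), LSPI | $d^3H^8/\kappa^2$ | $\epsilon\sqrt d\,H^2$ | enumerates $\mathcal A$ |
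| Weisz et al. (2022) | $d^2H^6/\kappa^2$ | $\epsilon\sqrt d\,H$ | enumerates $\mathcal A$ |
| **Theorem 1**, exact check | $d^2H^5/\kappa^2$ | $\epsilon\sqrt d\,H$ | enumerates $\mathcal A$ |
| Tkachuk et al. (2023), Theorem 1 | $d^4H^8/\kappa^2$ | $\epsilon dH^2$ | oracle, polynomial |
| **Theorem 1** | $d^2H^5/\kappa^2$ | $\epsilon dH$ | oracle, polynomial |
| **Theorem 3** | $d^2H^3/\kappa^2+\mathrm{poly}(d,H)/\kappa$ | not covered | oracle, exponential in $d$ |
| Lower bound, Weisz et al. (2022) | $d^2H^3/\kappa^2$ | $\epsilon\sqrt d\,H$ | unrestricted |
| Lower bound, **Theorem 2** | | $\epsilon dH$ | oracle, polynomial |

*Table 1: Queries needed for a $\kappa$-optimal policy, and the error that remains after polynomially many queries. Logarithmic factors are omitted.*

**Contributions.** Theorem 1 improves the main theorem of Tkachuk et al. (2023) under the same assumptions, by a factor $d^2H^3$ in queries and a factor $H$ in approximation error. It also improves the query bound of Weisz et al. (2022) by a factor $H$. Theorem 2 shows that the remaining extra $\sqrt d$ in the approximation error is unavoidable with a greedy oracle. Theorem 3 closes the gap in $H$ left by Weisz et al. (2022), for exactly realizable problems and small $\kappa$.

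## 2 RELATED WORK

Du et al. (2020) and Lattimore et al. (2020) studied linear $Q_\pi$-realizability with a generative model and showed that misspecification is amplified by $\sqrt d$. Yin et al. (2022) introduced growing core sets for local access, along with an analysis through virtual policies. We use both. Weisz et al. (2022) avoid restarts by letting the policy at a state depend on when that state became covered, and we adopt this idea. Theirs is the best query bound we know of for this setting. Ke et al. (2026) dispense with the simulator when transitions are deterministic.

Running an online learner at every state goes back to Even-Dar et al. (2009) and Politex (Abbasi-Yadkori et al., 2019). Luo et al. (2021) and Dai et al. (2023) feed single-trajectory estimates to such learners under linear Q-functions. Our learner is follow-the-perturbed-leader (FTPL; Kalai and Vempala, 2005), analysed by Gaussian smoothing as in Abernethy et al. (2014).

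Oracle-efficient methods for linear bandits include Hazan and Karnin (2016), Ito et al. (2019) and the FTPL method of Wei (2026). Gaussian widths are used for experimental design by Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Our lower bound combines the hidden rewarding action of Du et al. and Lattimore et al. with the hidden-point argument for convex bodies given by oracles (Brieden et al., 2001).

Weisz et al. (2023, Lemma 4.7) proved that, with a finite horizon, functions supported on states where the action matters have linear expectations. Tkachuk et al. (2024) use this to learn from off-policy trajectories. Lemma 7 below is a discounted counterpart. It needs an additional argument, because changing a stationary policy at a state affects both what precedes a visit and what follows it.

## 3 PRELIMINARIES

Consider an MDP $(\mathcal S,\mathcal A,\mathbb P,r,\gamma)$ with finite $\mathcal A$, rewards in $[0,1]$ and initial state $\rho$. Policies are stationary and may randomize, and all maps are measurable. Write $V_\pi,Q_\pi$ for the value functions, and fix a deterministic optimal policy $\pi^*$ with values $V^*,Q^*$. The simulator may be queried at $\rho$ and at states it has returned. Our assumptions are those of Tkachuk et al. (2023).

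**Assumption 1 (Realizability).** Every policy $\pi$ has a vector $w_\pi\in\mathbb R^d$ with $\|w_\pi\|_2\le b$ and $\|Q_\pi-\phi^\top w_\pi\|_\infty\le\epsilon$. The bound $b\ge1$ is known.

**Assumption 2 (Bounded features).** $\|\phi(s,a)\|_2\le1$ everywhere.

**Assumption 3 (Greedy oracle).** An oracle returns $\mathcal G(s,w)\in\arg\max_a\phi(s,a)^\top w$, with ties broken by any fixed rule.

Oracle calls, feature evaluations, real arithmetic and Gaussian samples have unit cost. The notation $\tilde O$ hides polylogarithmic factors in $d,H,b,1/\kappa,1/\delta$. We set
$$D=\min\{d,\ 2\log(2|\mathcal A|)\}.$$

A *core set* is a list of state-action pairs $z_1,\dots,z_m$. It defines $\phi_i=\phi(z_i)$ and
$$\Lambda_m=\lambda I+\sum_{i=1}^m\phi_i\phi_i^\top,\qquad c_i(x)=x^\top\Lambda_m^{-1}\phi_i .$$
The symbol $z_0$ stands for starting at $\rho$, so that $Q_\pi(z_0):=V_\pi(\rho)$.

A *rollout* of $\pi$ from $z_i$ draws a time $\mathsf T$ with $\Pr(\mathsf T=t)=(1-\gamma)\gamma^t$, simulates steps $0,\dots,\mathsf T$, and returns $Hr_{\mathsf T}\in[0,H]$. Its mean is $Q_\pi(z_i)$, and it uses $H$ queries on average. We state all costs in expectation.

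Let $F(s,\pi)=\mathbb E_{a\sim\pi(s)}F(s,a)$. For a bounded, possibly vector-valued function $f$ on $\mathcal S$, define
$$G_\pi f(s,a)=\mathbb E_\pi\Big[\sum_{t\ge1}\gamma^tf(s_t)\,\Big|\,s_0=s,a_0=a\Big],\qquad G_\pi f(z_0)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tf(s_t)\,\Big|\,s_0=\rho\Big].$$
The performance difference lemma (Kakade and Langford, 2002) says that, at every pair and at $z_0$,
$$Q_\pi-Q_{\pi'}=G_\pi\big[Q_{\pi'}(\cdot,\pi)-Q_{\pi'}(\cdot,\pi')\big].\tag{1}$$
Taking $f$ as the reward gives
$$G_\pi f-G_{\pi'}f=G_\pi\big[G_{\pi'}f(\cdot,\pi)-G_{\pi'}f(\cdot,\pi')\big].\tag{2}$$

## 4 EFFICIENT MC-FTPL

The first planner makes many small policy updates, each based on one rollout, so that estimation noise averages out across iterations. It never restarts. Instead, each state accumulates only the estimates from rounds in which it passed an uncertainty check.

### 4.1 Gaussian Uncertainty Check

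When the core set reaches size $m$, draw $\xi_1,\dots,\xi_M$ independently from $N(0,\Lambda_m^{-1})$ and store the probe directions
$$U_m=\{\pm\xi_l:l\le M\}\cup\{\pm\Lambda_m^{-1}\phi_i:i\le m\}.$$
The set of *certain* states is
$$\mathcal S_m=\big\{s:\ \|\phi(s,\mathcal G(s,u))\|_{\Lambda_m^{-1}}\le1\text{ for all }u\in U_m\big\}.$$
At any other state, the check produces an *uncertain pair*, meaning one whose feature has $\Lambda_m^{-1}$-norm above 1.

> **Algorithm 1: Confident MC-FTPL**
>
> **Input:** $K,M,\eta,\lambda$ and a default action $\bar a$. The core set starts as $z_1=(\rho,\bar a)$.
>
> For $k=1,\dots,K$, with $m_k$ the current size of the core set:
>
> 1. Define $\pi_k$ as follows. At $s\notin\mathcal S_{m_k}$ it plays $\bar a$. At $s\in\mathcal S_{m_k}$, let
> $$j(s)=\min\{j:s\in\mathcal S_j\},\qquad W_k(s)=\sum_{l<k}\mathbf 1\{s\in\mathcal S_{m_l}\}\,\hat w_l .$$
> The policy draws a fresh $\xi\sim N(0,\Lambda_{j(s)}^{-1})$ and plays $\mathcal G(s,W_k(s)+\eta\xi)$.
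> 2. Draw $I$ uniformly from $\{1,\dots,m_k\}$. Let $Y$ be the result of a rollout of $\pi_k$ from $z_I$, and set $\hat w_k=m_kY\Lambda_{m_k}^{-1}\phi_I$.
> 3. Perform one rollout of $\pi_k$ from $z_0$.
> 4. If either rollout asked $\pi_k$ for an action at a state outside $\mathcal S_{m_k}$, append one uncertain pair at such a state to the core set.
>
> **Return** $\pi_k$ for a uniformly random $k\le K$.

The policy is stored through the core set, the probes, and one partial sum of the $\hat w_l$ for each size of the core set.

### 4.2 Theoretical Guarantees

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\kappa\in(0,H]$ and $\delta\in(0,1)$. Run Algorithm 1 independently $\lceil\log_2(2/\delta)\rceil$ times, and let $\hat\pi$ be the output with the best Monte-Carlo value. With probability at least $1-\delta$,*
$$V^*(\rho)-V_{\hat\pi}(\rho)\le\kappa+\tilde O\big(\epsilon H\sqrt{dD}\big).$$
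*The number of queries is*
$$\tilde O\Big(\frac{dDH^5}{\kappa^2}+\frac{d^2H^3}{\kappa}\Big)\le\tilde O\Big(\frac{d^2H^5}{\kappa^2}\Big).$$
*Planning and sampling from $\hat\pi$ take time $\mathrm{poly}(d,H,1/\kappa,\log(1/\delta),\log(1+b))$. If the check instead inspects every action, the same query bound gives sub-optimality $\kappa+\tilde O(\epsilon H\sqrt d)$.*

The parameters are given in Appendix E.1 and do not depend on $\epsilon$. For $0<\epsilon\le1/d$, the choice $\kappa=\epsilon dH$ gives error $\tilde O(\epsilon dH)$ from $\tilde O(H^3/\epsilon^2)$ queries. Tkachuk et al. (2023, Theorem 1) obtain error $\tilde O(\epsilon dH^2)$ from $\tilde O(d^2H^4/\epsilon^2)$ queries.

Now take $n$ agents with at most $A\ge2$ actions each and additive features. The oracle is then computed agent by agent, and $D=O(n\log A)$. Theorem 1 gives an approximation error of $\tilde O(\epsilon H\sqrt{nd\log A})$. The default-action method of Tkachuk et al. gives $\tilde O(\epsilon Hn\sqrt d)$ when combined with Politex.

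### 4.3 A Matching Lower Bound on the Approximation Error

A *call* is a simulator query, a feature evaluation or an oracle call. We count the calls made during planning together with those made to draw one action from the returned policy.

**Theorem 2.** *Let $T\ge1$ and $\ell=2\log(32T)$. Let $k\ge4\ell$ be an integer dividing $d-1\ge1$, and let $0<\epsilon\le\ell/\sqrt{(d-1)k}$. For every planner making fewer than $T$ calls there is a one-state MDP with $5^k(d-1)/k$ actions, satisfying Assumptions 1–3 with $b=2H$, on which*
$$V^*(\rho)-V_{\hat\pi}(\rho)\ge\frac{\epsilon H\sqrt{(d-1)k}}{4\ell}$$
*with probability at least $3/4$.*

These instances have $D=O(k+\log d)$. For polynomial $T$, the term $\epsilon H\sqrt{dD}$ in Theorem 1 is therefore tight up to logarithms. Taking $k=d-1$ gives $\Omega(\epsilon dH/\ell)$, which separates oracle access from enumeration.

## 5 MINIMAX QUERY COMPLEXITY

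Algorithm 1 controls the error of each decision to order $\kappa/H$. To save a further factor $H^2$, we estimate the values of whole policies directly to order $\kappa$. We do this by reducing planning to a linear bandit whose arms are policies. The features of all arms are computed from rollouts of a single reference policy.

Let $\epsilon=0$. In this section we use the EGSS check of Tkachuk et al. (2023) with threshold $1/d$. Write $\Lambda=\Lambda_m$ and $\Lambda^{-1}=LL^\top$. The check calls the oracle on the $2d$ vectors $\pm Le_l$. It either finds an action with $\|\phi(s,a)\|^2_{\Lambda^{-1}}>1/d$, or declares $s$ *certain*, in which case $\max_a\|\phi(s,a)\|_{\Lambda^{-1}}\le1$. The parameters below are set in Appendix E.3, and $C$ bounds the size of the core set.

> **Algorithm 2: Planning by a bandit over policies**
>
> The core set starts as $z_1=(\rho,\bar a)$.
>
> 1. *Coarse estimate.* For each new core element, use Theorem 1 to find $\hat q_i$ within $\kappa H\sqrt C$ of $Q^*(z_i)$. Set $\hat w=\Lambda^{-1}\sum_i\phi_i\hat q_i$, $\pi_0=\mathcal G(\cdot,\hat w)$ and $G=G_{\pi_0}$.
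> 2. *Reference data.* Let $\mu_0$ be the law of $s_{\mathsf T}$ under $\pi_0$ from $z_0$. For $i\ge1$, let $\mu_i$ be the law of $s_{\mathsf T+1}$ under $\pi_0$ from $z_i$. Thus $Gf(z_0)=H\mu_0f$ and $Gf(z_i)=\gamma H\mu_if$. Draw $n$ fresh states from each $\mu_i$. If one of them is not certain, append the pair found there and return to step 1.
> 3. *Candidates.* Let $\mathcal N$ be a maximal $\beta$-separated subset of $\{w:\|w-\hat w\|_\Lambda\le\Delta\}$ in the norm $\|\cdot\|_\Lambda$, chosen independently of the samples. For $w\in\mathcal N$, the policy $\pi^w$ switches to $a=\mathcal G(s,w)$ if $s$ is certain and $(\phi(s,a)-\phi(s,\pi_0))^\top w>3\beta$. Otherwise it follows $\pi_0$. Put $x_w(s)=\phi(s,\pi^w)-\phi(s,\pi_0)$.
> 4. *Arm features.* Define $\|y\|_\star^2=\|y\|^2_{\Lambda^{-1}}+(y^\top\hat w/\Delta)^2$ and
> $$e_w(\psi)=Gx_w(z_0)+\sum_{i=1}^mc_i(\psi)\,Gx_w(z_i)-\psi .$$
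> Let $\hat e_w$ be the same expression with each $\mu_i$ replaced by its empirical measure. Keep $w$ if some $\psi_w$ satisfies $\|\psi_w\|_{\Lambda^{-1}}\le2H$ and $\|\hat e_w(\psi_w)\|_\star\le\sigma$.
> 5. *Bandit.* Take a G-optimal design $p$ on the kept vectors $v_w=(1,\psi_w)$. Roll out each $\pi^w$ from $z_0$ exactly $\lceil Np(w)\rceil$ times, and regress the results on the $v_w$ by least squares.
>
> **Return** the kept policy with the largest fitted value, or $\pi_0$ if none is kept.

**Theorem 3.** *Let Assumptions 1–3 hold with $\epsilon=0$, and let $\kappa\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 returns a deterministic policy $\hat\pi$ with $V^*(\rho)-V_{\hat\pi}(\rho)\le\kappa$. The number of queries is*
$$\tilde O\Big(\frac{d^2H^3}{\kappa^2}+\frac{\mathrm{poly}(d,H)}{\kappa}\Big).$$

Weisz et al. (2022, Theorem 1.4) show that $\Omega(d^2H^3/\kappa^2)$ expected queries are necessary when $d\ge3$, $\gamma\ge7/12$, $\delta\le0.08$ and $\kappa<0.05\gamma H/(1+\gamma)^2$. Their bound holds even for linear MDPs with a generative model. The minimax query complexity is therefore $\tilde\Theta(d^2H^3/\kappa^2)$ for $\kappa\le1/\mathrm{poly}(d,H)$.

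The polynomial is large and we have not optimized it. Algorithm 2 examines $e^{\tilde O(d)}$ candidates, so it is not computationally efficient.

The proof rests on two facts. First, any bounded approximate solution of $e_w(\psi)=0$ is a valid linear feature for the value of $\pi^w$, even if it says nothing about where $\pi^w$ actually goes. Second, a near-optimal candidate has such a solution.

## 6 CONCLUSION

Replacing enumeration by a greedy oracle costs a factor $\sqrt d$ in approximation error, and nothing in the dimension dependence of the query complexity. In the realizable case the optimal horizon exponent at high accuracy is 3. For polynomial-time planners we have only placed it between 3 and 5. It also remains open whether Theorem 3 extends to $\epsilon>0$.

## A CORE SET BOUNDS

**Lemma 4** (Yin et al., 2022, Lemma 5.1). *Let $\tau\in(0,1]$. If $\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}>\tau$ for $2\le i\le m$, then*
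$$m\le C(\lambda,\tau):=1+\big\lceil4d\tau^{-1}\log\big((1+1/\tau)(1+1/\lambda)\big)\big\rceil .$$

We have rounded the constant up and added one for $z_1$. Removing $z_1$ can only increase the later norms.

We will repeatedly use $\|\phi_i\|_{\Lambda_m^{-1}}\le1$ for $i\le m$, together with
$$\sum_i|c_i(x)|\le\sqrt m\,\|x\|_{\Lambda_m^{-1}},\qquad\Big|x^\top\theta-\sum_ic_i(x)\phi_i^\top\theta\Big|\le\sqrt\lambda\,\|x\|_{\Lambda_m^{-1}}\|\theta\|_2 .\tag{3}$$
The first inequality follows from $\sum_ic_i(x)^2\le\|x\|^2_{\Lambda_m^{-1}}$. The left side of the second equals $\lambda|x^\top\Lambda_m^{-1}\theta|$.

## B THE GAUSSIAN UNCERTAINTY CHECK

Define the Gaussian width $\omega_m(s)=\mathbb E\max_a|\phi(s,a)^\top\xi|$, where $\xi\sim N(0,\Lambda_m^{-1})$. Let $\bar\omega=50\sqrt D$.

**Lemma 5.** *Fix a core set of size $m$ and a state $s$.*

- *(a) If $s\in\mathcal S_m$, then $|c_i(\phi(s,a))|\le1$ for all $a$ and all $i\le m$.*
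- *(b) $\max_a\|\phi(s,a)\|_{\Lambda_m^{-1}}\le1.26\,\omega_m(s)$.*
- *(c) If $\omega_m(s)>\bar\omega$, then $\Pr(s\in\mathcal S_m)\le e^{-M/20}$ over the draw of $U_m$.*

*Proof.* (a) The maximum over $a$ of $\pm\phi(s,a)^\top\Lambda_m^{-1}\phi_i$ is attained at a probed action, whose feature has norm at most 1. Apply Cauchy–Schwarz.

(b) For each action, $\mathbb E|\phi(s,a)^\top\xi|=\sqrt{2/\pi}\,\|\phi(s,a)\|_{\Lambda_m^{-1}}$.

(c) Let $Z=\max_a|\phi(s,a)^\top\xi|$ and $\omega=\mathbb EZ$. By (b) and the Gaussian Poincaré inequality, $\operatorname{Var}Z\le1.6\,\omega^2$. The Paley–Zygmund inequality then gives
$$\Pr(Z>\omega/2)\ge\frac1{4\cdot2.6}>0.09 .$$

Let $Z'$ be the same maximum restricted to actions of norm at most 1, with $Z'=0$ if there are none. Cauchy–Schwarz gives $\mathbb EZ'\le\sqrt d$. The Gaussian maximal inequality gives $\mathbb EZ'\le\sqrt{2\log(2|\mathcal A|)}$. Hence $\Pr(Z'>\omega/2)\le2\sqrt D/\omega\le0.04$.

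So $Z>Z'$ with probability at least $1/20$. In that case one of the actions $\mathcal G(s,\pm\xi)$ attains $Z$ and has norm above 1. The $M$ draws are independent, which proves (c). ∎

## C REGRET AT A SINGLE STATE

Consider one run of Algorithm 1 with $C=C(\lambda,1)$ and $\eta=H\sqrt{CK}$. Let $\mathbb E_k$ condition on everything before step 2 of round $k$, including $U_{m_k}$. Then
$$\bar w_k:=\mathbb E_k\hat w_k=\Lambda_{m_k}^{-1}\sum_i\phi_iQ_{\pi_k}(z_i),\qquad\mathbb E_k\hat w_k\hat w_k^\top\preceq CH^2\Lambda_{m_k}^{-1}.\tag{4}$$
Fix a state $s$. Let $\chi_k$ be the indicator that $s\in\mathcal S_{m_k}$ and $\omega_{j(s)}(s)\le\bar\omega$. It is determined before step 2 of round $k$.

**Lemma 6.** *For every fixed state $s$,*
$$\mathbb E\sum_{k=1}^K\chi_k\big(\phi(s,\pi^*)-\phi(s,\pi_k)\big)^\top\bar w_k\le75H\sqrt{DCK}+C^2H/3 .$$

*Proof.* By the tower rule we may replace $\bar w_k$ by $\hat w_k$. The sum vanishes unless some $\chi_k$ equals 1. In that case the rounds with $\chi_k=1$ are exactly those with $s\in\mathcal S_{m_k}$.

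Write $\Lambda=\Lambda_{j(s)}$ and $W_k=W_k(s)$, and let $\xi\sim N(0,\Lambda^{-1})$. Define
$$\Phi(W)=\mathbb E_\xi\max_a\phi(s,a)^\top(W+\eta\xi),\qquad X=\phi\big(s,\mathcal G(s,W+\eta\xi)\big).$$
The function $\Phi$ is smooth and convex, with $\nabla\Phi(W)=\mathbb E_\xi X$. In particular, $\nabla\Phi(W_k)=\phi(s,\pi_k)$ when $\chi_k=1$. Differentiating the Gaussian density gives
$$\nabla^2\Phi(W)=\frac1\eta\mathbb E_\xi[X\xi^\top\Lambda],\qquad\nabla^3\Phi(W)[v,v,v]=\frac1{\eta^2}\mathbb E_\xi\Big[X^\top v\,\big((\xi^\top\Lambda v)^2-\|v\|_\Lambda^2\big)\Big].$$
Therefore, for all $W$ and $v$,
$$\operatorname{tr}\big(\nabla^2\Phi(W)\Lambda^{-1}\big)=\frac{\mathbb E_\xi X^\top\xi}{\eta}\le\frac{\bar\omega}\eta,\qquad\big|\nabla^3\Phi(W)[v,v,v]\big|\le\frac{2\|v\|_\Lambda^2}{\eta^2}\max_a|\phi(s,a)^\top v| .\tag{5}$$

Suppose $\chi_k=1$. Then $\Lambda\preceq\Lambda_{m_k}$, so $\|\hat w_k\|_\Lambda\le CH$. Lemma 5(a) gives $\max_a|\phi(s,a)^\top\hat w_k|\le CH$. By Taylor's theorem,
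$$\Phi(W_{k+1})-\Phi(W_k)\le\phi(s,\pi_k)^\top\hat w_k+\tfrac12\hat w_k^\top\nabla^2\Phi(W_k)\hat w_k+\frac{(CH)^3}{3\eta^2}.$$
The Hessian is positive semidefinite and $\Lambda_{m_k}^{-1}\preceq\Lambda^{-1}$. By (4) and (5), the conditional mean of the quadratic term is thus at most $CH^2\bar\omega/(2\eta)$.

Sum over $k$, using $\Phi(0)\le\eta\bar\omega$ and $\Phi(W_{K+1})\ge\phi(s,\pi^*)^\top W_{K+1}$. The expectation in the lemma is at most
$$\eta\bar\omega+\frac{KCH^2\bar\omega}{2\eta}+\frac{K(CH)^3}{3\eta^2}=75H\sqrt{DCK}+\frac{C^2H}3 .\qquad∎$$

## D REALIZABILITY OF AUXILIARY VALUES

Write $g(s,a)=V^*(s)-Q^*(s,a)$.

**Lemma 7.** *Let $\epsilon=0$, let $\pi_0$ be a deterministic policy, and let $\beta,\zeta\in(0,1]$. Suppose $f:\mathcal S\to[-1,1]$ vanishes outside $\mathcal R=\{s:g(s,\pi_0)>\beta\}$. Then some $\theta\in\mathbb R^d$ satisfies*
$$\|G_{\pi_0}f-\phi^\top\theta\|_\infty\le\zeta,\qquad\|\theta\|_2\le B:=\frac{2d^2b}{\beta}\Big(\frac{36d^2H^4}{\zeta}\Big)^d .$$

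Only $\log B$ will enter the query bound.

*Proof.* All function norms are supremum norms. For $h:\mathcal S\to[0,1]$, consider the policy that plays $\pi^*(s)$ with probability $h(s)$ and $\pi_0(s)$ otherwise. Denote its Q-function, weight vector and operator by $Q_h,w_h,G_h$. Put $\partial F=F(\cdot,\pi^*)-F(\cdot,\pi_0)$. Identities (1) and (2) give
$$Q_h-Q_{h'}=G_h[(h-h')\,\partial Q_{h'}],\qquad G_hf'-G_0f'=G_h[h\,\partial G_0f']\tag{6}$$
for every bounded $f'$.

*Step 1: each state of $\mathcal R$ has an action gap under some policy close to $\pi_0$.* Let $\Gamma=G_0\partial$. For a constant $u\in[0,1]$, (6) yields
$$(I-u\Gamma)Q_u=Q_0,\qquad(I+uG_u\partial)(I-u\Gamma)=I .$$
Both factors in the second identity have norm at most $1+2H\le3H$.

The space $E=\operatorname{span}\{Q_u:u\in[0,1]\}$ has dimension at most $d$, because $\epsilon=0$. It is invariant under $\Gamma$. Indeed, $\Gamma Q_u=(Q_u-Q_0)/u$ for $u>0$, and the case $u=0$ follows by continuity.

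On $E$, both $I-u\Gamma$ and its inverse have norm at most $3H$. Its determinant $q(u)$ therefore satisfies $(3H)^{-d}\le|q(u)|\le(3H)^d$. By Cramer's rule, $q(u)Q_u$ is a polynomial in $u$ of degree at most $d-1$.

Set $t=\zeta/(4d^2H^2)$ and interpolate this polynomial at $t,2t,\dots,dt$. Each Lagrange basis polynomial has absolute value at most $t^{1-d}$ at $u=1$. For $s\in\mathcal R$ we obtain
$$\beta<\partial Q_1(s)\le d\,(3H)^{2d}\,t^{1-d}\max_{1\le j\le d}|\partial Q_{jt}(s)| .$$
We can thus partition $\mathcal R$ into sets $\mathcal R_1,\dots,\mathcal R_d$ such that
$$|\partial Q_{jt}|\ge\alpha:=\frac{\beta t^{d-1}}{d(3H)^{2d}}\quad\text{on }\mathcal R_j .$$

*Step 2: encode $f$ in small changes of these policies.* Let $f_j=f\mathbf 1_{\mathcal R_j}$. Define $h_j=jt+t\alpha f/\partial Q_{jt}$ on $\mathcal R_j$, and $h_j=jt$ elsewhere. Then $0\le h_j\le2dt\le1$. By (6),
$$Q_{h_j}-Q_{jt}=t\alpha\,G_{h_j}f_j,\qquad\|G_{h_j}f_j-G_0f_j\|\le H\cdot2dt\cdot2H=\zeta/d .$$
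Take $\theta=\sum_j(w_{h_j}-w_{jt})/(t\alpha)$. Then $\phi^\top\theta=\sum_jG_{h_j}f_j$ is within $\zeta$ of $G_0f$, and $\|\theta\|_2\le2db/(t\alpha)=B$. ∎

## E PROOFS OF THEOREMS

### E.1 Proof of Theorem 1

Use the parameters
$$R=63\sqrt D,\qquad\lambda=\Big(\frac\kappa{24HRb}\Big)^2,\qquad C=C(\lambda,1)=\tilde O(d),$$
$$K=\Big\lceil\frac{900^2DCH^4}{\kappa^2}+\frac{60C^2H^2}\kappa\Big\rceil,\qquad\eta=H\sqrt{CK},\qquad M=\lceil20\log(KC)\rceil .$$

*Virtual policies.* Let $\tilde\pi_k$ equal $\pi_k$ on $\mathcal S_{m_k}$ and $\pi^*$ elsewhere. Let $p_{k,i}$ be the conditional probability that a rollout of $\pi_k$ from $z_i$ asks for an action outside $\mathcal S_{m_k}$. Rollouts of $\pi_k$ and $\tilde\pi_k$ can be coupled to agree unless this happens. Hence
$$|Q_{\pi_k}(z_i)-Q_{\tilde\pi_k}(z_i)|\le Hp_{k,i},\qquad0\le i\le m_k .\tag{7}$$

Let $p_k$ be the conditional probability that the core set grows in round $k$. Then $p_{k,0}\le p_k$ and $\sum_{i\ge1}p_{k,i}\le Cp_k$. Lemma 4 gives $\mathbb E\sum_kp_k\le C$.

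*Bias of the estimates.* Fix a state $s$ and suppose $\chi_k=1$. Since $\Lambda_{m_k}\succeq\Lambda_{j(s)}$, Lemma 5(b) gives $\|\phi(s,a)\|_{\Lambda_{m_k}^{-1}}\le R$ for every $a$. By (4),
$$\phi(s,a)^\top\bar w_k=\sum_ic_i(\phi(s,a))\,Q_{\pi_k}(z_i).$$
By (7) and Lemma 5(a), replacing $\pi_k$ by $\tilde\pi_k$ changes this sum by at most $HCp_k$. Assumption 1 for $\tilde\pi_k$ and (3) then give
$$|\phi(s,a)^\top\bar w_k-Q_{\tilde\pi_k}(s,a)|\le HCp_k+\epsilon',\qquad\epsilon':=R\sqrt\lambda\,b+\epsilon(1+R\sqrt C).\tag{8}$$

*Regret at $s$.* Let $\mathrm{Adv}_k(s)=Q_{\tilde\pi_k}(s,\pi^*)-Q_{\tilde\pi_k}(s,\tilde\pi_k)\le H$. There are three kinds of rounds.

- If $s\notin\mathcal S_{m_k}$, then $\mathrm{Adv}_k(s)=0$.
- A round with $s\in\mathcal S_{m_k}$ and $\chi_k=0$ requires some $m$ with $s\in\mathcal S_m$ and $\omega_m(s)>\bar\omega$. The probes are drawn afresh for each $m$, so by Lemma 5(c) this has probability at most $Ce^{-M/20}\le1/K$. All such rounds together contribute at most $H$ in expectation.
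- Rounds with $\chi_k=1$ are covered by (8) and Lemma 6.

Adding these contributions,
$$\mathbb E\sum_k\mathrm{Adv}_k(s)\le75H\sqrt{DCK}+C^2H/3+2C^2H+2K\epsilon'+H .$$

*From states to values.* By (1), $V^*(\rho)-V_{\tilde\pi_k}(\rho)=G_{\pi^*}\mathrm{Adv}_k(z_0)$. This is an integral against a fixed measure of mass $H$, so Fubini's theorem applies. By (7) with $i=0$, passing from $\tilde\pi_k$ to $\pi_k$ costs at most $HC$ in expectation over all rounds. The output $\pi$ of one run therefore satisfies
$$\mathbb E[V^*(\rho)-V_\pi(\rho)]\le75H^2\sqrt{\frac{DC}K}+\frac{5C^2H^2}K+2H\epsilon'\le\frac\kappa4+4\epsilon HR\sqrt C .$$

*Amplification.* By Markov's inequality, each run has sub-optimality at most twice this bound with probability at least $1/2$. So one of $J=\lceil\log_2(2/\delta)\rceil$ runs does, with probability at least $1-\delta/2$.

Evaluate each output with $\lceil8H^2\kappa^{-2}\log(4J/\delta)\rceil$ rollouts. By Hoeffding's inequality, all estimates are accurate to $\kappa/4$ with probability at least $1-\delta/2$. On both events,
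$$V^*(\rho)-V_{\hat\pi}(\rho)\le\kappa+8\epsilon HR\sqrt C .$$

*Costs.* One run uses $2KH$ queries in expectation, which gives the stated bound. Drawing an action takes $O(C(M+C))$ oracle calls and $\mathrm{poly}(d,C,M)$ arithmetic.

*Exact check.* Here $\mathcal S_m=\{s:\max_a\|\phi(s,a)\|_{\Lambda_m^{-1}}\le1\}$. Every such state satisfies Lemma 5(a) and has $\omega_m(s)\le\sqrt D$. The proof therefore holds with $R=1$. ∎

The same proof applies when the initial state is drawn from a distribution that the planner can sample. One reads $z_0$ as that distribution and places $z_1$ at a sampled state.

### E.2 Proof of Theorem 2

Let $n=d-1$, $L=\frac12\sqrt{k/\ell}$ and $\alpha=\epsilon\sqrt{n/\ell}$. The hypotheses give $L\ge1$ and
$$\epsilon<\alpha L=\frac{\epsilon\sqrt{nk}}{2\ell}\le\frac12 .$$

*Null instance.* Split the coordinates of $\mathbb R^n$ into $n/k$ blocks of size $k$. In each block, choose $5^k$ unit vectors, with repetitions allowed, that form a $1/2$-net of the block's unit sphere. Index these vectors $x_a$ by the actions. Every $u\in\mathbb R^n$ has a block of norm at least $\sqrt{k/n}\,\|u\|_2$, so
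$$\max_au^\top x_a\ge\tfrac12\sqrt{k/n}\,\|u\|_2 .\tag{9}$$
Set $\phi(\rho,a)=(1,x_a/L)/\sqrt2$ and let every reward be $1/2$. The oracle breaks ties by lowest index.

*Alternative instances.* Draw $v\in\{\pm1/\sqrt n\}^n$ and an action $a^*$ uniformly and independently. Replace $x_{a^*}$ by $Lv$, and set
$$r(a)=\tfrac12+\alpha v^\top x_a\,\mathbf 1\{|\alpha v^\top x_a|>\epsilon\}\in[0,1].$$
The features have norm at most 1. Since $Q_\pi(\rho,a)=r(a)+\gamma V_\pi(\rho)$, Assumption 1 holds with
$$w_\pi=\sqrt2\,\big(\tfrac12+\gamma V_\pi(\rho),\ \alpha Lv\big),\qquad\|w_\pi\|_2\le2H .$$
The best reward is $r(a^*)=1/2+\alpha L$.

*Indistinguishability.* Fix the planner's randomness. Run it on the null instance and draw one action from its policy. This run involves at most $T$ actions, counting those it names, those the oracle returns and the final one. It also defines at most $T$ unit vectors:

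- $x_a$, for each simulated action and for the final action;
- $u/\|u\|_2$, for each oracle query $(u_0,u)$ with $u\ne0$.

The action $a^*$ is among those involved with probability at most $T/5^k\le1/16$. By Hoeffding's inequality, one of the unit vectors $y$ has $|v^\top y|\ge\sqrt{\ell/n}$ with probability at most $2Te^{-\ell/2}=1/16$.

Suppose neither event occurs. Then the inspected features are the same in the alternative instance. The simulated actions and the final action have reward $1/2$. Every oracle query with $u\neq0$ satisfies $Lv^\top u<\frac12\sqrt{k/n}\,\|u\|_2$, so by (9) its answer is unchanged. Queries with $u=0$ return the first action in both instances. The two runs therefore coincide.

By averaging, there is a fixed $(v,a^*)$ for which the final action has reward $1/2$ with probability at least $7/8$. By Markov's inequality, with probability at least $3/4$ the returned policy puts mass at least $1/2$ on such actions. Its sub-optimality is then at least $H\alpha L/2$. ∎

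### E.3 Proof of Theorem 3

*Parameters.* Let $\beta=\kappa/(20H)$. Given $\zeta$, take $B\ge b$ from Lemma 7 and set
$$\lambda=(\zeta/B)^2,\quad C=C(\lambda,1/d),\quad\Delta=2\kappa HC,\quad\sigma=\frac1{2^{11}H^2C^2},\quad\nu=\frac\sigma{6H^2\sqrt C}.$$
Choose $\zeta$ to be the largest power of $1/2$ such that
$$\zeta\le\frac{\kappa\sigma}{36H\sqrt C}.\tag{10}$$
Because $C=O\big(d^3\log(2dHb/(\kappa\zeta))\big)$, such a $\zeta$ exists. It satisfies $1/\zeta=\tilde O(\mathrm{poly}(d,H)/\kappa)$, and $d+1\le C=\tilde O(d^3)$.

A volume argument gives $|\mathcal N|\le N_0:=(3\Delta/\beta)^d=(120H^2C)^d$. Finally, set
$$\iota=\log\frac{32C^2N_0}\delta=\tilde O(d),\qquad n=\Big\lceil\iota\Big(\frac1\zeta+\frac{72}{\nu^2}\Big)\Big\rceil,\qquad N=\Big\lceil\frac{32(d+1)H^2\iota}{\kappa^2}\Big\rceil .$$

*Implementation of step 1.* Let $\kappa'=\kappa H\sqrt C/2$. If $\kappa'>H$, take $\hat q_i=0$. Otherwise apply Theorem 1 with accuracy $\kappa'$ and initial distribution $\mathbb P(z_i)$. Then estimate the Q-value of the resulting policy at $z_i$ to accuracy $\kappa'$ by rollouts. With failure probability $\delta/(4C)$, this costs $\tilde O(d^2H^3/(\kappa^2C))$ queries per core element.

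*The good event.* By Lemma 4, step 2 is executed at most $C$ times. Consider one execution and condition on everything before it.

If $x_w(s)\ne0$, then $s$ is certain, so $\|x_w(s)\|_{\Lambda^{-1}}\le2$. Moreover $x_w(s)^\top\hat w\le0<x_w(s)^\top w$, and these two numbers differ by at most $2\Delta$. Hence $\|x_w(s)\|_\star\le3$ at every state.

The Hilbert-space Hoeffding inequality (Pinelis, 1994) states that the mean of $n$ independent centred vectors of norm at most 6 exceeds $\nu$ in norm with probability at most $2e^{-n\nu^2/72}\le2e^{-\iota}$. Also, a set of $\mu_i$-measure above $\zeta$ is missed by all $n$ samples with probability at most $e^{-\iota}$.

Take a union bound over executions, indices $i$, candidates $w$ and the calls in step 1. With probability at least $1-\delta/2$, the following hold in the last execution.

- **(E1)** $\|\hat w-w^*\|_\Lambda\le\kappa HC+\zeta\le\Delta$, where $w^*=w_{\pi^*}$. This follows from (3) and the accuracy of the $\hat q_i$.
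- **(E2)** Each $\mu_i$ gives mass at most $\zeta$ to the states that are not certain.
- **(E3)** For all $w\in\mathcal N$ and $\|\psi\|_{\Lambda^{-1}}\le2H$, we have $\|\hat e_w(\psi)-e_w(\psi)\|_\star\le H\nu(1+2H\sqrt C)\le\sigma/2$, again by (3).

We work on this event. By (E1), some $w^\circ\in\mathcal N$ has $\|w^\circ-w^*\|_\Lambda\le\beta$. Write $\pi^\circ=\pi^{w^\circ}$, and let $\mathcal R$ be as in Lemma 7.

**Claim 1.** *We have $V^*(\rho)-V_{\pi^\circ}(\rho)\le\kappa/2$. For every $w\in\mathcal N$, the vector $\theta_w:=w_{\pi^w}$ satisfies $\|\theta_w-\hat w\|_\Lambda\le7H\sqrt C\Delta$.*

*Proof.* Let $f$ be the indicator of the states in $\mathcal R$ that are not certain. By (E2), $0\le Gf(z_i)\le H\zeta$ for $0\le i\le m$. The vector $\theta$ given by Lemma 7 therefore has $|\phi_i^\top\theta|\le2H\zeta$. At a certain state, (3) gives
$$0\le Gf(s,a)\le2H\sqrt C\zeta+2\zeta\le4H\sqrt C\zeta .$$
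The policies $\pi^w$ and $\pi_0$ differ only at certain states. So (2) and (10) yield
$$G_{\pi^w}f(z_i)\le5H^2\sqrt C\zeta\le\frac\kappa{4H},\qquad0\le i\le m .\tag{11}$$

At a certain state, the greedy action for a vector $w'$ has gap $g\le2\|w'-w^*\|_\Lambda$. At any other state, $\pi^w$ follows $\pi_0$ and has gap at most $\beta+Hf(s)$. Thus $g(\cdot,\pi^w)\le4\Delta+Hf$.

For $\pi^\circ$ the bound is sharper. Where it switches, its gap is at most $2\beta$. At a certain state where it does not switch,
$$g(s,\pi_0)\le\big(\phi(s,\pi^*)-\phi(s,\pi_0)\big)^\top w^\circ+2\beta\le5\beta .$$
Thus $g(\cdot,\pi^\circ)\le5\beta+Hf$.

By (1), $Q^*-Q_{\pi^w}=G_{\pi^w}[g(\cdot,\pi^w)]$. Together with (11), this gives
$$V^*(\rho)-V_{\pi^\circ}(\rho)\le5H\beta+\kappa/4=\kappa/2 .$$
It also gives $0\le\phi_i^\top(w^*-\theta_w)\le5H\Delta$ for every $w$ and $i\ge1$. Hence $\|\theta_w-w^*\|_\Lambda\le5H\sqrt C\Delta+2\zeta$, and (E1) completes the proof. ∎

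**Claim 2.** *The candidate $w^\circ$ is kept.*

*Proof.* If $x_{w^\circ}(s)\ne0$, then $g(s,\pi_0)\ge x_{w^\circ}(s)^\top w^*>3\beta-2\beta=\beta$. So $x_{w^\circ}$ vanishes outside $\mathcal R$. Let $\Psi=G_{\pi^\circ}x_{w^\circ}(z_0)$, which satisfies $\|\Psi\|_{\Lambda^{-1}}\le2H$.

Let $l$ be a linear functional with $|l(y)|\le\|y\|_\star$ for all $y$. Apply Lemma 7 to $f=l(x_{w^\circ})/3$ to obtain $\theta$. By (2),
$$\tfrac13l(\Psi)=G_{\pi^\circ}f(z_0)=Gf(z_0)+G_{\pi^\circ}\big[Gf(\cdot,\pi^\circ)-Gf(\cdot,\pi_0)\big](z_0).$$
The last term is within $2H\zeta$ of $\Psi^\top\theta$. By (3), $\Psi^\top\theta$ is within $2H\zeta+2H\sqrt C\zeta$ of $\sum_ic_i(\Psi)Gf(z_i)$. Therefore
$$|l(e_{w^\circ}(\Psi))|\le18H\sqrt C\zeta\le\sigma/2 .$$
Since $l$ was arbitrary, $\|e_{w^\circ}(\Psi)\|_\star\le\sigma/2$. By (E3), $\Psi$ passes the test in step 4. ∎

**Claim 3.** *Let $\theta_0=w_{\pi_0}$. Every kept $w$ satisfies*
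$$\big|V_{\pi^w}(\rho)-V_{\pi_0}(\rho)-\psi_w^\top\theta_0\big|\le\frac\kappa{32\sqrt C}.$$

*Proof.* Apply (1) with $\pi=\pi_0$ and $\pi'=\pi^w$. It gives $Gx_w(z_i)^\top\theta_w=Q_{\pi^w}(z_i)-Q_{\pi_0}(z_i)$ for $0\le i\le m$. Hence
$$e_w(\psi_w)^\top\theta_w=V_{\pi^w}(\rho)-V_{\pi_0}(\rho)+\sum_ic_i(\psi_w)\phi_i^\top(\theta_w-\theta_0)-\psi_w^\top\theta_w .$$
By (3), the right side differs from $V_{\pi^w}(\rho)-V_{\pi_0}(\rho)-\psi_w^\top\theta_0$ by at most $4H\zeta\le\kappa/(64\sqrt C)$.

By (E3), $\|e_w(\psi_w)\|_\star\le2\sigma$. Write $\theta_w=\hat w+(\theta_w-\hat w)$. The definition of $\|\cdot\|_\star$ and Claim 1 give
$$|e_w(\psi_w)^\top\theta_w|\le2\sigma\big(\Delta+7H\sqrt C\Delta\big)\le32\sigma H^2C^{3/2}\kappa=\frac\kappa{64\sqrt C}.\qquad∎$$

*The bandit step.* By Claim 3, the values of the kept policies are within $\kappa/(32\sqrt C)$ of a single linear function of $v_w$. Work in the span of the $v_w$. The Kiefer–Wolfowitz theorem provides a design $p$ supported on at most $(d+1)^2\le N$ points such that
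$$v_w^\top\Big(\sum_{w'}p(w')v_{w'}v_{w'}^\top\Big)^{-1}v_w\le d+1\quad\text{for every kept }w .$$
Step 5 therefore performs at most $2N$ rollouts.

Let $Y_j$ be their results and $v^{(j)}$ their features. The fitted value at $v_w$ is $\sum_j\alpha_jY_j$, where
$$\sum_j\alpha_jv^{(j)}=v_w,\qquad\sum_j\alpha_j^2\le\frac{d+1}N,\qquad\sum_j|\alpha_j|\le\sqrt{2(d+1)} .$$
As an estimate of $V_{\pi^w}(\rho)$, its bias is at most $(1+\sqrt{2(d+1)})\,\kappa/(32\sqrt C)\le\kappa/8$. By Hoeffding's inequality, it deviates from its mean by more than $\kappa/8$ with probability at most $2e^{-\iota}$.

With probability at least $1-\delta/2$, all fitted values are thus accurate to $\kappa/4$. By Claim 2, the value of the returned policy is then at least $V_{\pi^\circ}(\rho)-\kappa/2$. By Claim 1, that policy is $\kappa$-optimal.

*Queries.* Step 1 uses $\tilde O(d^2H^3/\kappa^2)$ queries over all core elements. Step 2 uses $O(C^2nH)=\tilde O(\mathrm{poly}(d,H)/\kappa)$ over all executions. Step 5 uses at most $2NH=\tilde O(d^2H^3/\kappa^2)$. Steps 3 and 4 use none. ∎
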